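# Optimal Prediction from a Neighbor in the Run-Length BWT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avnery implements Lempel-Ziv prediction by maintaining the run-length encoded Burrows-Wheeler transform (RLBWT) of the reversed history and counting votes in it. We show that the transform predicts well on its own, with no factorization and no vote. Our Burrows-Wheeler Neighbor (BWN) predictor copies the symbol on one side of the sentinel and changes sides whenever this fails. On a string of length $n$ and substring complexity $\delta$, it makes $O(\min\{n,\ \delta\log\delta\log\frac{n}{\delta\log\delta}\})$ mistakes. We prove a matching lower bound for all $n$ and all $\delta\ge2$, which holds even for randomized predictors on binary strings. The optimal number of mistakes is therefore the same function that Kempa and Kociumaka obtained for the number of BWT runs. In particular, BWN makes $O(\log n)$ mistakes on every sequence of linear subword complexity, whereas the Lempel-Ziv predictors of Kosoy and Avnery make $\Omega(\log^2 n)$ mistakes on a fixed automatic sequence. BWN takes $O(\log\delta+\log\log n)$ worst-case time per symbol and works in compressed space.

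**Keywords:** online learning, sequence prediction, mistake bounds, Burrows-Wheeler transform, substring complexity

## 1 Introduction

In online sequence prediction, a string is revealed from left to right, and the predictor must name each symbol before seeing it. No predictor does well on all strings. One therefore looks for a mistake bound in terms of a complexity measure of the input, attained by an algorithm that is fast and keeps a small state.

The Lempel-Ziv Plurality predictor (LZP) of Kosoy (2026a) takes a vote among the earlier occurrences of the current LZ77 phrase. It makes $O(z\log n)$ mistakes on a string with $z$ phrases. Avnery (2026) implements LZP, and a majority variant LZM, on a dynamic RLBWT of the reversed history. There the transform serves only as an index, but it also suggests a prediction of its own. The next symbol is always written in the place of the sentinel, and the transform has few runs because this symbol usually equals one of the two symbols beside it. *How well can one predict by simply copying one of them?*

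We answer this in terms of the substring complexity $\delta=\max_k d_k/k$, where $d_k$ counts the distinct substrings of length $k$. This measure satisfies $\delta\le z=O(\delta\log n)$. It is bounded on automatic sequences, Sturmian words and fixed points of primitive morphisms (Allouche and Shallit, 2003). Avnery observes that the time and space bounds of the RLBWT predictors hold with $\delta$ in place of $z$, while the mistake bound stays in terms of $z$.

A bound on the number of runs does not answer the question. When the sentinel lies between two runs, a predictor can copy the wrong side although no run is created. Indeed, copying from a fixed side, or from the side with the longer matching context, can cost $\Omega(n)$ mistakes when $z=O(\sqrt n)$ (Proposition 7).

Our first contribution shows that one bit of memory removes this failure. BWN stays on one side of the sentinel until that side fails, and then moves to the other. It makes $O(B(n,\delta))$ mistakes, where
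$$
B(n,\delta):=\min\Bigl\{n,\ \delta\log\delta\,\log\frac{n}{\delta\log\delta}\Bigr\}.
$$
The rule uses no knowledge of $n$, $\delta$ or the alphabet size.

Our second contribution is a matching lower bound for all predictors, so the minimax number of mistakes is $\Theta(B(n,\delta))$. This can be less than the bound obtained by counting strings and applying the halving algorithm. For constant $\delta$ there are $2^{\Omega(\log^2n)}$ strings (Kociumaka, Navarro and Prezza, 2023), yet $O(\log n)$ mistakes suffice.

Our third contribution shows that no better analysis of the Lempel-Ziv predictors can give this bound. In the range of Table 1, every majority-respecting predictor, including LZP and LZM, is worse than optimal by a factor of $\Theta(\log n/\log\delta)$. Since BWN and LZM use the same RLBWT, they can also be combined to obtain both guarantees.

**Table 1.** Worst-case mistakes for $25\le\delta\le\sqrt n$ and an unrestricted alphabet. LZM, BWN and their combination take $O(\log\delta+\log\log n)$ time per symbol and $O(\delta\log\delta\log n)$ words. The upper bounds in the first row follow from earlier work.

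| Predictor | In terms of $\delta$ | For $\delta=O(1)$ | In terms of $z$ |
|---|---|---|---|
| LZP, LZM | $\Theta(\delta\log^2n)$ | $\Theta(\log^2n)$ | $O(z\log n)$ |
| BWN | $\Theta(\delta\log\delta\log n)$ | $\Theta(\log n)$ | $O(z\log z\log n)$ |
| BWN combined with LZM | $\Theta(\delta\log\delta\log n)$ | $\Theta(\log n)$ | $O(z\log n)$ |
| Any predictor | $\Omega(\delta\log\delta\log n)$ | $\Omega(\log n)$ | |

### 1.1 Related Work

Kosoy (2026a,b,c) develops the framework of stringological sequence prediction. The Tabular Plurality predictor of Kosoy (2026b) already makes $O(\log n)$ mistakes on an automatic sequence, provided that it is given the base. Our bound needs no such parameter and covers every sequence of linear subword complexity. The measure $\delta$ and its relation to $z$ are due to Raskhodnikova et al. (2013) and Kociumaka, Navarro and Prezza (2023).

The closest technical work is that of Kempa and Kociumaka (2020), who prove that the BWT has $O(B(n,\delta))$ runs and that this is tight. Our upper bound counts a larger set of events and implies theirs (Lemma 6). We borrow their division into scales of match length, their averaging over shifted windows, and their bound on the density of leftmost occurrences. Our general lower bound puts random bits into the layout of their Lemma 4.1. The new ingredients are a bound on alternations between the two sides (Lemma 4), which replaces their count of light edges, and a covering argument that handles periodic contexts (Lemma 11).

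Guessing a symbol from nearby contexts in sorted order is an old idea in text compression (Yokoo, 1997; see also Fenwick, 1997). So is prediction from a long repeated suffix (Ehrenfeucht and Mycielski, 1992; Jacquet, Szpankowski and Apostol, 2002). Changing an action only after it fails is the "win-stay, lose-shift" rule of Robbins (1952). We know of no mistake bound in terms of $\delta$ for these methods.

Alternation counts similar to ours appear in lower bounds for binary search trees (Wilber, 1989) and in the analysis of dynamic Cartesian trees (Bialynicka-Birula and Grossi, 2006). The proof of Lemma 4 cuts a tree by rounded subtree sizes, as in Gazit, Miller and Teng (1988).

## 2 Setting

We use the protocol of Kosoy (2026a) and the data structures of Avnery (2026). This section states what we need from both.

### 2.1 Notation and Model of Computation

Positions start at zero. We write $u[i:j]=u[i]\cdots u[j-1]$, $u[:j]=u[0:j]$ and $u[i:]=u[i:|u|]$, and $u^R$ is the reverse of $u$. The alphabet $\Sigma$ is totally ordered. For $x\in\Sigma^n$, let $d_k(x)$ be the number of distinct substrings of length $k$, which is zero for $k>n$, and let $\delta(x):=\max_{k\ge1}d_k(x)/k$. In asymptotic bounds and in the definition of $B$, $\log y$ means $\max\{1,\log_2y\}$.

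Running times are worst-case, on a word RAM with word size $w=\Theta(\log n)$. Each symbol fits in a word.

### 2.2 The Prediction Protocol and Lempel-Ziv Predictors

In round $t=0,\dots,n-1$, a predictor has seen the history $x[:t]$. It outputs a symbol, then reads $x[t]$ and updates its state. The round is a *mistake* if the output differs from $x[t]$. Computing each prediction at the end of the previous update makes the prediction time $O(1)$.

The LZ77 factorization cuts a string greedily into $z$ phrases. Each phrase is either a new symbol or the longest prefix of the remaining string that also starts at an earlier position, with overlaps allowed. The factorization of a prefix of $x$ is the truncation of the factorization of $x$.

**Definition 1 (Majority-respecting predictors; Avnery, 2026).** Let $P$ be the last phrase of the history $H$. Each occurrence of $Pc$ in $H$ is a *vote* for the symbol $c$. A predictor is *majority-respecting* if it outputs $c$ whenever $c$ has more than half of the votes.

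LZP and LZM are majority-respecting. Every such predictor makes at most $z(\log_2n+1)$ mistakes (Kosoy, 2026a; Avnery, 2026).

### 2.3 The Burrows-Wheeler Transform

Let $\#$ be a sentinel smaller than all symbols of $\Sigma$. For $i,j\in[0,n]$, write $i\prec j$ if $(x[:i])^R\#$ is lexicographically smaller than $(x[:j])^R\#$. This order has two immediate properties.

* **(O1)** If $x[i:i+k]=x[j:j+k]$, then $i\prec j$ if and only if $i+k\prec j+k$.
* **(O2)** The positions $j$ for which $x[:j]$ ends with a given string are consecutive under $\prec$.

In round $t$, let $L^-$ list the symbols $x[j]$, $j<t$, in the order $\prec$ of their positions, and let $p:=|\{j<t\mid j\prec t\}|$. Inserting $\#$ into $L^-$ at index $p$ gives the BWT of $(x[:t])^R\#$ (Burrows and Wheeler, 1994).

Let $r$ be the number of runs of equal symbols in $L^-$. Let $\operatorname{rank}_c(i)$ count the copies of $c$ in $L^-[:i]$, and let $C(c)$ count the symbols of $L^-$ smaller than $c$.

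**Lemma 2 (Maintaining the RLBWT; Avnery, 2026, Sections 3 and 4).**

1. Reading $c$ inserts $c$ into $L^-$ at index $p$. It replaces $p$ by $C(c)+\operatorname{rank}_c(p)+1$, evaluated before the insertion.
2. A structure of $O(r)$ words supports rank, $C$ and insertions in $O(\log r)$ time, for an alphabet not known in advance. With the same bounds, it supports a round of LZM.
3. For a known alphabet $\{0,\dots,\sigma-1\}$, a structure of $O(\sigma(r+1))$ words supports rank and $C$ in $O(1+\log r/\log w)$ time, and insertions in $O(\sigma(1+\log r/\log w))$ time.

We also need to read a symbol of $L^-$. The structure in (2) stores the symbol of each run in a search tree over the run lengths, so one search suffices. In (3), $2\sigma$ rank queries suffice.

## 3 Zigzags in a Trie

Our analysis rests on a combinatorial bound that does not refer to the BWT. Items arrive one at a time, each with a key and a label. A new item reads its label from left to right and watches the earlier items that have agreed with it so far. We count how often the nearest of them disagrees with it, alternately on the left and on the right.

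Formally, a *configuration* is a finite set $G$ of integers, called *items*. Each $j\in G$ has a *key* $\kappa_j$ in a totally ordered set and a *label* $y_j$, which is a string of a common length $m$. Keys and labels may repeat. For $i\in G$ and $0\le k<m$, let
$$
V_G(i,k):=\{j\in G\mid j<i,\ y_j[:k]=y_i[:k]\}.
$$

**Definition 3 (Breaks and zigzags).** An item $i$ has a *left break* at depth $k$ if $V_G(i,k)$ is nonempty and one of the following holds:

* **(a)** no item of $V_G(i,k)$ has a key less than or equal to $\kappa_i$;
* **(b)** some $j\in V_G(i,k)$, called a *witness*, has $\kappa_j<\kappa_i$ and $y_j[k]\ne y_i[k]$, and no item of $V_G(i,k)$ has a key in $(\kappa_j,\kappa_i]$.

*Right breaks* are defined by reversing the order of the keys. A *zigzag* of $i$ is a sequence of depths $k_1<\dots<k_s$ at which $i$ has left and right breaks alternately, starting with either. The largest such $s$ is denoted $\zeta_G(i)$.

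**Lemma 4 (Zigzags).** *Every configuration with $N\ge1$ items satisfies*
$$
\sum_{i\in G}\zeta_G(i)\le N(10\log_2N+12).
$$

A single item can have a zigzag of length $N-1$. However, it then stands between its left and right witnesses, and hides them from each other for all later items that follow its label. The proof, in Appendix A, applies this observation to $O(\log N)$ decompositions of the trie of labels into paths.

## 4 Prediction from a BWT Neighbor

We now define BWN, bound its mistakes using Lemma 4, and show that the bound is optimal. Appendix B contains the proofs that are not given here.

### 4.1 RLBWT-BWN

The *left neighbor* of $t$ is the $\prec$-largest $j<t$ with $j\prec t$. The *right neighbor* is the $\prec$-smallest $j<t$ with $t\prec j$. When they exist, their symbols $x[j]$ are $L^-[p-1]$ and $L^-[p]$.

**Definition 5 (BWN).** BWN keeps a current side, initially left. In round $t$ it predicts $x[j]$, where $j$ is the neighbor of $t$ on the current side. If this neighbor does not exist, it predicts arbitrarily. The round is a *switch* if the neighbor does not exist or $x[j]\ne x[t]$. The side changes after each switch, and at no other time.

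Let $W(x)$ be the number of switches. Every mistake is a switch.

```
Algorithm 1: RLBWT-BWN
State:      the run-length encoded string L⁻, the index p, the bit side
Initially:  L⁻ is empty, p = 0, side = left

Neighbor:
    q ← p − 1 if side = left, and q ← p otherwise
    return L⁻[q] if 0 ≤ q < |L⁻|, and ⊥ otherwise

Update(c):
    if Neighbor ≠ c then flip side
    p′ ← C(c) + rank_c(p) + 1
    insert c into L⁻ at index p
    p ← p′

Predict:
    output Neighbor, or an arbitrary symbol if it is ⊥
```

**Lemma 6 (Runs).** *Throughout the execution, $r\le2W(x)$.*

*Proof.* A round that is not a switch inserts a symbol next to an equal symbol, which creates no run. Any insertion creates at most two runs. ∎

The most obvious ways of choosing a side without memory fail.

**Proposition 7 (Other neighbor rules).** *Consider the rule that always copies the left neighbor, the rule that always copies the right neighbor, and the rule that copies the neighbor whose prefix shares the longer suffix with the history. Each makes $\Omega(n)$ mistakes on some family of strings with $z=O(\sqrt n)$.*

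### 4.2 The Mistake Bound

For $0<t<n$, let $\lambda_t$ be the largest length of a common suffix of $x[:t]$ and some $x[:j]$ with $j<t$. Let $\lambda_0:=0$. Fix an integer $m\ge1$, and define
$$
W_m:=\bigl|\{t\mid t\text{ is a switch and }4m\le\lambda_t<8m\}\bigr|,
\qquad
D=D_m:=\lceil d_{11m}(x)/m\rceil+22 .
$$
We will show that $W_m=O(D\log D)$.

Extend $x$ in both directions by copies of $\#$. Give each position $j\in[0,n)$ the key and label
$$
\kappa_j:=(x[j-9m:j])^R,\qquad y_j:=x[j:j+m].
$$
Keys are ordered lexicographically, so $j\prec j'$ implies $\kappa_j\le\kappa_{j'}$. The *representative* of $j$ is the smallest position with the same key and label. A position is *fresh* if it is its own representative, and $F$ is the set of fresh positions.

**Lemma 8 (Fresh positions).** *A set of fresh positions with pairwise distances at least $m$ has at most $D$ elements. Consequently, $|F|\le mD$.*

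For $i\in[0,n)$, let $T_i$ be the set of switches in $[i,i+m)$ that are counted by $W_m$. Each such switch has $t\ge\lambda_t\ge4m$, so it lies in exactly $m$ of these sets:
$$
mW_m=\sum_i|T_i|. \tag{1}
$$
Call $i$ an *anchor* if $T_i\neq\emptyset$. Its *span* is the interval of rounds $[\min T_i,\max T_i]$.

The switches in a span form a zigzag of its anchor. Applying Lemma 4 to all of $F$ would cost a factor of $\log(mD)$. To reduce this to $\log D$, we apply it to small parts of $F$.

**Definition 9 (Boxes).** A *box* is a configuration
$$
G=\{j\in F\mid \kappa_j\in J\text{ and }y_j\text{ starts with }v\},
$$
given by an interval $J$ of keys and a string $v$. It *serves* an anchor $i$ in a round $t$ of its span if $i\in G$, $|v|\le t-i$ and $V_G(i,t-i)\ne\emptyset$.

**Lemma 10 (Switches are breaks).** *Suppose that a box $G$ serves an anchor $i$ in round $t$, and that $t$ is a switch. Then $i$ has a break in $G$ at depth $t-i$, on the side that BWN uses in round $t$.*

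**Lemma 11 (Covering).** *There is an indexed family $\mathcal G$ of boxes, each of size at most $4D$ and of total size at most $3|F|$, with the following property. The span of every anchor $i$ can be split into at most two intervals, which are assigned distinct members of $\mathcal G$, so that each of these boxes serves $i$ throughout its interval.*

**Lemma 12 (One scale).** *For every $m\ge1$, $W_m\le D_m(30\log_2D_m+96)$.*

*Proof.* Consecutive switches use opposite sides. By Lemma 10, all the switches in one interval of Lemma 11 therefore give a zigzag of $i$ in the assigned box. Hence $|T_i|\le\sum_{G\in\mathcal G,\,G\ni i}\zeta_G(i)$. By (1) and Lemmas 4, 8 and 11,
$$
mW_m\le\sum_{G\in\mathcal G}\sum_{i\in G}\zeta_G(i)\le3mD\bigl(10\log_2(4D)+12\bigr).\qquad∎
$$

**Theorem 13 (Mistake bound).** *Let $\delta\ge2$, and let $x\in\Sigma^n$ satisfy $\delta(x)\le\delta$. Then $W(x)=O(B(n,\delta))$, with an absolute constant.*

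*Proof.* Clearly $W(x)\le n$. Let $m_0:=\lceil\log_2\delta\rceil$ and $k:=4m_0$. If $\lambda_t<k$, then either $t<k$ or $x[t-k:t]$ is the first occurrence of that substring. There are at most $k+d_k(x)=O(\delta\log\delta)$ such rounds.

Every other switch is counted by $W_m$ for some $m\in\{m_0,2m_0,4m_0,\dots\}$ with $m\le n/4$. For these values,
$$
D_m\le\min\{11\delta,\ n/m\}+23=O(\min\{\delta,\ n/m\}).
$$
There are $O(\log\frac n{\delta\log\delta})$ values with $m\le n/\delta$, and by Lemma 12 each contributes $O(\delta\log\delta)$. Each value $m>n/\delta$ contributes $O((n/m)\log\delta)$. These last terms form a geometric series with sum $O(\delta\log\delta)$. ∎

### 4.3 Lower Bounds

The first lower bound applies to all predictors, regardless of their time and space.

**Theorem 14 (All predictors).** *Let $n\ge2$ and $\delta\ge2$. For every predictor, possibly randomized and depending on $n$ and $\delta$, there is an $x\in\{0,1\}^n$ with $\delta(x)\le\delta$ on which the expected number of mistakes is $\Omega(B(n,\delta))$.*

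The second uses the fact that a Lempel-Ziv predictor drops its context at the start of each phrase. Let
$$
X_0:=1,\qquad X_{e+1}:=X_e\,0^{6^e}\,X_e\,0^{2\cdot6^e}\,X_e .
$$
These strings are the prefixes of length $6^e$ of the $6$-automatic sequence $X$ generated by the morphism $1\mapsto101001$, $0\mapsto000000$.

**Theorem 15 (Majority-respecting predictors).** *Let $\Pi$ be majority-respecting.*

1. *Every prefix of $X$ has substring complexity at most $24$, and $\Pi$ makes at least $E(E-1)/2$ mistakes on the prefix of length $6^E$.*
2. *For $25\le\delta\le\sqrt n$, there is a string $x$ of length $n$ with $\delta(x)\le\delta$, over $O(\delta)$ symbols, on which $\Pi$ makes $\Omega(\delta\log^2n)$ mistakes.*

Part (2) is tight, since $z(\log_2n+1)=O(\delta\log^2n)$.

### 4.4 Main Results

**Corollary 16 (Main results).** *Let $n\ge2$, $\delta\ge2$ and $|\Sigma|\ge2$. The minimax number of mistakes on $\{x\in\Sigma^n\mid\delta(x)\le\delta\}$ is $\Theta(B(n,\delta))$. Each of the following deterministic predictors attains it, with prediction time $O(1)$.*

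1. *RLBWT-BWN, for an alphabet not known in advance, with update time $O(\log\delta+\log\log n)$ and space $O(B(n,\delta))$ words.*
2. *RLBWT-BWN, for a known alphabet $\{0,\dots,\sigma-1\}$, with update time $O(\sigma(1+\log\delta/\log\log n))$ and space $O(\sigma B(n,\delta))$ words.*
3. *A combination of BWN and LZM, with the time and space of (1), that also makes at most $2z(\log_2n+1)+1$ mistakes.*

*In particular, on the first $n$ symbols of any sequence with $d_k=O(k)$ over a fixed alphabet, BWN makes $O(\log n)$ mistakes, using $O(\log n)$ words and $O(1)$ time per round.*

*Proof.* The minimax bound follows from Theorems 13 and 14. By Lemma 6 and Theorem 13, $r=O(B(n,\delta))$, so $\log r=O(\log\delta+\log\log n)$. Lemma 2 now gives (1) and (2).

For (3), run both predictors, and let $a$ and $b$ be the numbers of mistakes made so far by BWN and LZM. Follow BWN if $a\le b$, and LZM otherwise. Let $\mu$ be the smaller of the two final counts. The mistakes made while following BWN occur at distinct values $a\le\mu$. Those made while following LZM occur at distinct values $b<\mu$. The total is at most $2\mu+1$. ∎

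## 5 Discussion and Future Work

In terms of $\delta$, the worst-case number of BWT runs and the minimax number of mistakes agree up to constant factors. The switches of BWN bound both quantities from above. In terms of $z$, our analysis of BWN alone gives only $O(z\log z\log n)$, and Corollary 16(3) needs LZM to remove the factor $\log z$.

**Open Problem.** *Is $W(x)=O(z\log n)$ for every string $x$?*

By Lemma 6, a positive answer would also give $r=O(z\log n)$, which is stronger than the bound of Kempa and Kociumaka (2020) in terms of $z$. A proof would have to use more than $d_k\le zk$, because Theorem 14 shows that our bound is the best that follows from these inequalities.

There is also room in the space bound. A string of substring complexity $\delta$ can be stored in $O(\delta\log(n/\delta))$ words (Kociumaka, Navarro and Prezza, 2023). We do not know whether BWN can run in this space with the same update time.

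## AI Methodology

This paper was written by an AI system. Its proofs have not been independently refereed or machine-checked.

## Appendix A. Proofs for Section 3

**Proof of Lemma 4.** For a string $u$, let $G_u$ be the set of items whose labels start with $u$, and let $g(u):=|G_u|$. For each item $i$, fix a longest zigzag $k_1<\dots<k_s$, and write $u_a:=y_i[:k_a]$. For $1\le a\le s-2$, call $(u_a,u_{a+1},u_{a+2})$ a *triple* of $i$. The sum in the lemma is at most $2N$ plus the total number of triples of all items.

*Levels.* Consider a triple of $i$. The breaks at $k_a$ and $k_{a+1}$ are on opposite sides. They cannot both be of type (a), since an item of the nonempty set $V_G(i,k_{a+1})\subseteq V_G(i,k_a)$ would then have a key both above and below $\kappa_i$. So at least one of them has a witness. Every witness of either break lies in $G_{u_a}\setminus G_{u_{a+2}}$, and hence $g(u_a)>g(u_{a+2})$.

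The *level* of the triple is the least integer $e\ge0$ such that
$$
\lfloor g(u_a)/2^e\rfloor=\lfloor g(u_{a+2})/2^e\rfloor ,
$$
and its *quotient* $q$ is this common value. We have $1\le e\le\log_2N+1$. By minimality of $e$,
$$
g(u_a)\ge(2q+1)2^{e-1}>g(u_{a+2}).
$$
The sequence $g(u_1),g(u_2),\dots$ is nonincreasing, so it crosses this threshold only once. Thus each item has at most two triples with a given level and quotient.

Fix a level $e$. At most $2N$ of its triples have quotient zero. We show that at most $8N$ have positive quotient. The lemma then follows, since $2N+10N(\log_2N+1)=N(10\log_2N+12)$.

*Chains.* Call a string $u$ *large* if $g(u)\ge2^e$. Join a large string $u$ to its one-symbol extension $uc$ if $\lfloor g(u)/2^e\rfloor=\lfloor g(uc)/2^e\rfloor$. If this value is $q\ge1$, then two such extensions would give $g(u)\ge2q2^e\ge(q+1)2^e$, which is impossible. The large strings are therefore partitioned into downward paths of the trie of labels, which we call *chains*.

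For a chain $\pi$ with shortest string $u$ and longest string $v$, let $A_\pi:=G_u\setminus G_v$. Then $|A_\pi|<2^e$. The label of an item $j\in A_\pi$ leaves $\pi$ before reaching $v$. Its first prefix $u'$ after leaving satisfies $G_{u'}\subseteq A_\pi$, so $u'$ is not large. Thus $\pi$ is the chain that contains the longest large prefix of $y_j$. It follows that the sets $A_\pi$ are disjoint.

*Triples on a chain.* A triple of level $e$ and positive quotient lies on a single chain. Fix a chain $\pi$, with ends $u$ and $v$, that carries at least one such triple. The witnesses of the first two breaks of any such triple lie in $A_\pi$, so $|A_\pi|\ge1$. The owner of the triple lies in $A_\pi$ or in $G_v$.

We bound the number of owners in $G_v$. The keys of $A_\pi$ divide the key space into at most $2|A_\pi|+1$ *cells*: the keys themselves, the open intervals between them, and the two unbounded intervals. Let $i\in G_v$ own the triple $(u_a,u_{a+1},u_{a+2})$ on $\pi$. One of the breaks at $k_a,k_{a+1}$ is a left break. Let $\alpha$ be the key of its witness, or $-\infty$ if it is of type (a). Define $\beta$ from the right break in the same way, with $+\infty$ for type (a).

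The interval $(\alpha,\beta)$ contains $\kappa_i$ and is a union of cells. Every $j\in G_v$ with $j<i$ belongs to both $V_G(i,k_a)$ and $V_G(i,k_{a+1})$, so $\kappa_j\notin(\alpha,\beta)$ by Definition 3. Hence $i$ is the smallest item of $G_v$ whose key lies in its cell.

So at most $2|A_\pi|+1\le3|A_\pi|$ owners lie in $G_v$, and there are at most $4|A_\pi|$ owners in all. The quotient is constant along $\pi$, so each owner has at most two triples of level $e$ on it. Summing $8|A_\pi|$ over the chains gives at most $8N$. ∎

## Appendix B. Proofs for Section 4

**Proof of Proposition 7.** Let $U$ and $V$ be strings of length $h$ that together consist of $2h$ distinct letters. Let $0<1<\dots<h$ be further symbols, smaller than these letters. Set
$$
x:=\prod_{q=1}^{h}\bigl(q\;U\;V[:q-1]\bigr)\ \prod_{j=1}^{h}\bigl(0\;U[h-j:]\;V\bigr).
$$
Then $n=\Theta(h^2)$ and $z=O(h)$.

For $1\le q,j\le h$, consider the round $t$ that predicts $V[q-1]$ in block $j$ of the second product. The history ends with $0S$, where $S:=U[h-j:]\,V[:q-1]$. The earlier occurrences of $S$ are in the blocks $q'\ge q$ of the first product. Each is preceded by a symbol larger than $0$, so their end positions all follow $t$ under $\prec$, in increasing order of $q'$.

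By (O2), the right neighbor of $t$ is the end of block $q$, and it shares a longer suffix with the history than the left neighbor does. It is followed by one of $0,\dots,h$, which differs from $V[q-1]$. So the second and third rules each make at least $h^2$ mistakes. Reversing the order of the alphabet gives the claim for the first rule. ∎

**Proof of Lemma 8.** Let $S$ be such a set. For $j\in S$ and $0\le s<m$, consider the window $x[j-9m-s:j+2m-s]$. It has length $11m$ and contains $x[j-9m:j+m]$. These $m|S|$ windows have distinct starting positions.

They are also distinct as strings. Suppose that a window of $j$ also occurred $h>0$ positions earlier. Then $x[j-h]=x[j]\ne\#$, so $j-h\ge0$. Moreover, $j-h$ would have the same key and label as $j$, which contradicts the freshness of $j$.

At most $d_{11m}(x)$ of the windows avoid $\#$. Every window meets $[0,n)$, so at most $22m$ of them contain $\#$. Thus $m|S|\le d_{11m}(x)+22m\le mD$. Splitting $F$ by residues modulo $m$ gives $|F|\le mD$. ∎

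**Lemma B.1 (Anchors).** *Let $i$ be an anchor with span $[t_1,t_2]$.*

1. *No position $j<i$ has both $\kappa_j=\kappa_i$ and $y_j[:t_1-i]=y_i[:t_1-i]$. In particular, $i$ is fresh.*
2. *We have $i\ge3m$, and some fresh $j<i$ satisfies $x[j-3m:j+t_2-i]=x[i-3m:t_2]$.*

*Proof.* (1) A key that contains $\#$ determines its position. So such a $j$ would give a common suffix of $x[:j+t_1-i]$ and $x[:t_1]$ of length at least $9m$, although $\lambda_{t_1}<8m$.

(2) We have $t_2\ge\lambda_{t_2}\ge4m>t_2-i+3m$. Hence $i\ge3m$, and $x[i-3m:t_2]$ has an earlier occurrence. This gives a position $j<i$ with the stated equality, and we replace it by its representative. ∎

**Proof of Lemma 10.** The two sides are treated in the same way, so assume that BWN uses the left side. Let $k:=t-i$. Let $V$ be the set of all positions $j<i$, fresh or not, with $y_j[:k]=y_i[:k]$. Then $V_G(i,k)\subseteq V$. By Lemma B.1(1), no element of $V$ has key $\kappa_i$. For $j\in V$, we therefore have $j\prec i$ if and only if $\kappa_j<\kappa_i$.

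If no item of $V_G(i,k)$ has a key below $\kappa_i$, then $i$ has a left break of type (a). Otherwise, let $j_0$ be such an item, and let $j$ be the $\prec$-largest element of $V$ with $j\prec i$. Then $\kappa_{j_0}\le\kappa_j<\kappa_i$, so $\kappa_j$ lies in the key interval of $G$. Also, no element of $V$ has a key in $(\kappa_j,\kappa_i]$.

The positions $t'<t$ for which $x[:t']$ ends with $x[i:t]$ are exactly the positions $j'+k$ with $j'\in V$. By (O1) and (O2), $j+k$ is the left neighbor of $t$. Since $t$ is a switch, $y_j[k]=x[j+k]\ne x[t]=y_i[k]$.

The string $v$ of the box is a prefix of $y_i[:k]=y_j[:k]$. So the representative of $j$ belongs to $V_G(i,k)$, and it is a witness for a left break. ∎

**Proof of Lemma 11.** Call a string *periodic* if it has a period of at most $m$. For fresh $j$, let $k_j$ be the least $k\in[0,m)$ such that $x[j-3m:j+k]$ is not periodic, and let $k_j:=m$ if there is none. We split the span $[t_1,t_2]$ of an anchor $i$ into the rounds $t\ge i+k_i$ and the rounds $t<i+k_i$. Each part has its own family of boxes.

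*Rounds $t\ge i+k_i$.* Group the fresh positions $j$ with $k_j<m$ by the string $x[j-3m:j+k_j]$. The group of a string $U$ consists of exactly those fresh $j$ for which $U$ occurs at $j-3m$. It is therefore a box, given by the keys that start with $(U[:3m])^R$ and by $v=U[3m:]$.

These boxes are disjoint, so their total size is at most $|F|$. Since $U$ is not periodic, its occurrences are more than $m$ apart. By Lemma 8, each box has at most $D$ items.

Let $t\in[t_1,t_2]$ with $t\ge i+k_i$. Then $k_i<m$, and the group $G$ of $i$ has $|v|=k_i\le t-i$. The position $j$ of Lemma B.1(2) belongs to $V_G(i,t-i)$. So $G$ serves $i$ in round $t$.

*Rounds $t<i+k_i$.* Sort $F$ by key, breaking ties arbitrarily, and number its elements from zero. For $a\ge0$, let $G_a$ consist of the $j\in F$ such that all fresh positions with key $\kappa_j$ have numbers in $[2aD,\,2(a+2)D)$. Each $G_a$ is a box with empty $v$ and at most $4D$ items. The total size of these boxes is at most $2|F|$. If a key interval contains the keys of at most $2D$ fresh positions, then all of these positions lie in a single $G_a$.

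Suppose that $t_1<i+k_i$, and let $t^*:=\min\{t_2,\,i+k_i-1\}$. Let $\tau\le m$ be the smallest period of $x[i-3m:t^*]$. Let $J$ be the closed interval of keys with endpoints $\kappa_i$ and $\kappa_{i-\tau}$. We claim that at most $2D$ fresh positions have keys in $J$.

The claim finishes the proof. It gives a box $G_a$ that contains both $i$ and the representative $j$ of $i-\tau$. For $t\in[t_1,t^*]$ we have $x[i-\tau:t-\tau]=x[i:t]$. Hence $j\in V_{G_a}(i,t-i)$, and $G_a$ serves $i$ in round $t$.

*Proof of the claim.* Let $Q:=x[i-\tau:i]$. By minimality of $\tau$, $Q$ is not a power of a shorter string, so it occurs in $QQ$ only as a prefix and as a suffix. For a position $j$, let $o_j$ be the length of the longest common suffix of $x[:j]$ and the left-infinite string $\cdots QQQ$. Put $o:=o_i$. Then $o\ge3m$ and $o_{i-\tau}=o-\tau$. The string $x[i-o:t^*]$ has period $\tau$, so comparing $x[:t_1]$ with $x[:t_1-\tau]$ gives $\lambda_{t_1}\ge o-\tau$. Hence $o<9m$.

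Let $\rho:=Q^RQ^R\cdots$. The keys $\kappa_i$ and $\kappa_{i-\tau}$ first differ from $\rho$ at indices $o$ and $o-\tau$, respectively. At these indices both keys have the symbol $x[i-o-1]$, which may be $\#$, and $\rho$ has the symbol $\rho[o]=\rho[o-\tau]$. So the two keys lie on the same side of $\rho$ in lexicographic order. The longest common prefix of $\rho$ and any key between them therefore has length between $o-\tau$ and $o$. That is,
$$
\kappa_j\in J\quad\Longrightarrow\quad 2m\le o-\tau\le o_j\le o. \tag{2}
$$

Let $j<j'$ have keys in $J$, with $j'-j\le m$. By (2), $x[:j]$ ends with $Q$. Since $o_{j'}\ge2m\ge j'-j+\tau$, this occurrence of $Q$ lies inside the suffix of $x[:j']$ that matches $\cdots QQQ$. Hence $x[j:j']$ is a power of $Q$, and $o_{j'}=o_j+(j'-j)$. By (2), this forces $j'-j=\tau$.

Consequently, among any three positions with keys in $J$, the first and the last are more than $m$ apart. List the fresh positions with keys in $J$ in increasing order, and take the first, the third, and so on. By Lemma 8, at most $D$ are taken, so there are at most $2D$ in all. ∎

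**Proof of Theorem 14.** We construct a set $Z\subseteq[0,n)$ of size $\Omega(B(n,\delta))$ such that every binary string $x$ of length $n$ that is zero outside $Z$ has $\delta(x)\le\delta$. Fill $Z$ with independent uniform bits. Any predictor errs at each position of $Z$ with probability at least $1/2$. So on some fixed $x$, its expected number of mistakes is at least $|Z|/2$.

*Case $2\le\delta<12$.* Let $Z:=\{1,4,16,\dots\}\cap[0,n)$. Then $|Z|=\lceil\log_4n\rceil=\Omega(B(n,\delta))$.

At most $k+1$ strings of length $k$ contain at most one $1$. Suppose that a window of length $k$ contains two ones, the first at position $4^e$. Then $k>3\cdot4^e$, so $k\ge4$, and the window starts at a position at most $4^e<k/3$. Thus $d_k(x)\le k+1$ for $k\le3$, and $d_k(x)\le4k/3+2$ for $k\ge4$. In both cases, $d_k(x)\le2k$.

*Case $\delta\ge12$.* Let $K=2^b$ be the largest power of two not exceeding $\delta/6$, so $b\ge1$. Cut the nonnegative integers into consecutive levels $e=0,1,\dots$, where level $e$ consists of $K$ blocks of length $2^eb$. The *head* of a block is its first $b$ positions. Let $Z$ be the set of positions below $n$ that lie in heads.

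If $n\le Kb$, then $|Z|=n$. Otherwise,
$$
|Z|\ge Kb\,\bigl\lfloor\log_2\bigl(1+n/(Kb)\bigr)\bigr\rfloor .
$$
Since $Kb=\Theta(\delta\log\delta)$, both cases give $|Z|=\Omega(B(n,\delta))$.

For $k\le b$ we have $d_k(x)\le2^k\le K$. Let $k>b$. A window that meets exactly one head is determined by the content of that head and its relative position. So the windows that meet at most one head give at most $K(k+b-1)+1\le2Kk$ strings.

Suppose that a window meets two or more heads, the first of them in level $e$. Then $k>2^eb-b$, so $2^eb<2k$. The window starts before the end of level $e$, and hence before position $2^{e+1}bK<4Kk$. Altogether, $d_k(x)\le6Kk\le\delta k$. ∎

**Proof of Theorem 15.** (1) Let $\varphi$ be the morphism that generates $X$. Given $k$, choose $h$ with $k\le6^h<6k$. Every substring of length $k$ occurs in one of the four strings $\varphi^h(ab)$, $a,b\in\{0,1\}$, at one of the first $6^h$ positions. Hence $d_k\le24k$.

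Fix $1\le e<E$. Let $g:=6^e$, so that $X[:3g]=X_e0^gX_e$. The string $X_e$ begins and ends with $1$, and its longest run of zeros has length $g/3$.

*A phrase starts at $2g$.* The string $10^{g/3+1}$ first occurs at position $g-1$. So the phrase after the one containing position $g-1$ starts in $[g,4g/3]$. If it starts at $g$, it equals $0^{g/3}$. In either case, some phrase starts at a position $s\in(g,4g/3]$.

This phrase covers $X[s:2g]$, which also occurs at $s-1$. It does not cover position $2g$, because $2g-s>g/3$ and so $0^{2g-s}1$ has no earlier occurrence. Hence a phrase starts at $2g$. It contains the whole second copy of $X_e$, which also occurs at position $0$.

*This phrase causes $e$ mistakes.* Fix $0\le j<e$, and let $P:=X_j0^{6^j}$. The string $P1$ is a prefix of $X_e$. In round $2g+|P|$, the last phrase is therefore $P$ and the next symbol is $1$. The votes come from the occurrences of $P$ that start before $2g$.

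The string $X[:2g]$ consists of $3^{e-j}$ copies of $X_j$, each followed by a run of at least $6^j$ zeros. The string $X_j$ begins and ends with $1$ and does not contain $0^{6^j}$, so it has no other occurrences that start before $2g$. For the first copy in each $X_{j+1}$, the following run has length exactly $6^j$. For the other two copies it is longer. Thus $0$ receives two thirds of the votes, and $\Pi$ makes a mistake.

These rounds are distinct for distinct pairs $(e,j)$. This gives at least $\sum_{e=1}^{E-1}e=E(E-1)/2$ mistakes.

(2) Let $K:=\lfloor\delta/25\rfloor$ and $E:=\lfloor\log_6(n/K)\rfloor$. Then $E\ge3$ and $E=\Omega(\log n)$. Concatenate $K$ copies of $X_E$ over pairwise disjoint two-letter alphabets. Continue the last copy along $X$ until the length is $n$.

Each copy has at most $24k$ distinct substrings of length $k$, and each boundary between copies adds fewer than $k$. So $\delta(x)\le25K\le\delta$. Each copy begins with a new symbol and shares no symbols with the others. After its first symbol, its phrases and votes are therefore the same as in (1). Hence $\Pi$ makes at least $KE(E-1)/2=\Omega(\delta\log^2n)$ mistakes. ∎
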